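\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\E}{\mathtt{E}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\DE}{\mathscr{D}_{\mathtt{E}}}
\newcommand{\I}{\mathscr{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Log}{\mathsf{L}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\PFL}{\textsf{PFL}}
\newcommand{\NFL}{\textsf{NFL}}
\newcommand{\PQFL}{\textsf{PQFL}}
\newcommand{\NQFL}{\textsf{NQFL}}
\newcommand{\NQFLm}{\textsf{NQFL}\textsuperscript{--}}
\newcommand{\ext}[3]{\|#1\|^{#2}_{#3}}

\begin{document}
\title{A Short Adequacy Proof for Tableaux for Free Logics with Descriptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Adequacy Proof for Tableaux with Descriptions}
\institute{}
\maketitle

\begin{abstract}
Indrzejczak and Zawidzki introduced five tableau calculi for the minimal free
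theory of definite descriptions, based on the logics \PFL, \NFL, \PQFL, \NQFL,
and \NQFLm. We give a short proof of their soundness and completeness which
treats all five at once. Terms are identified when an open branch cannot tell
them apart, which gives a congruence by definition, and one induction on length
evaluates formulas and descriptions together. As in the original proof, models
obey the coincidence and substitution laws, and uniqueness is understood among
existing objects. The three quasi-free calculi must have a parameter available
at the start. The result extends from sentences to formulas with parameters when
two side conditions are widened.
\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{definite description} $\imath x\varphi$ is meant to name the only object
satisfying $\varphi$. Free logic admits it as a term even if no such object
exists. The \emph{minimal free description theory} says only when a description
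names a given existing object, and does so by Lambert's axiom:
\begin{equation}
\forall y\,\bigl(\imath x\varphi=y\leftrightarrow
\forall x(\varphi\leftrightarrow x=y)\bigr),\tag{\textsf{L}}\label{eq:L}
\end{equation}
where $y$ is distinct from $x$ and not free in $\varphi$. The consequences of
(\ref{eq:L}) depend on the underlying logic. In the \emph{negative} logics \NFL,
\NQFL, and \NQFLm{} the arguments of a true atomic formula must exist, while in
the \emph{positive} logics \PFL{} and \PQFL{} they need not. In the
\emph{quasi-free} logics \PQFL, \NQFL, and \NQFLm{} variables stand for existing
objects only. The logic \NQFLm{} is \NQFL{} without the existence predicate.

Building on Indrzejczak's sequent calculi~\cite{ind20,ind21}, Indrzejczak and
Zawidzki~\cite{iz21} designed an analytic tableau calculus for each of these
logics. Their main result~\cite[Theorems 1 and 2]{iz21} is that the five calculi
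are sound and complete. For completeness they factor the terms of an open branch
by its equations and verify that this is a congruence. They then run an induction
on formulas, whose atomic and quantifier cases split according to the logic, and
finish with a second argument showing that descriptions have been interpreted
correctly.

We keep the classical plan of reading a model off an open branch~\cite{hin,smu},
and shorten it in three ways.
\begin{enumerate}
\item We identify terms which are \emph{interchangeable} on the branch. This is
  the Leibniz congruence of algebraic logic~\cite{bp}. No tableau derivation is
  needed to see that it is symmetric, transitive, or compatible with the syntax.
\item We let the semantics compute the values of descriptions, so the clause for
  $\imath$ holds by construction. Descriptions then form one case of a single
  induction on length. Those which name no existing object are evaluated like
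  function terms, by a device from the $\varepsilon$-calculus~\cite{hb,zach}.
\item We reduce the differences between the calculi to one notion, that of a live
  parameter, and four facts about literals. There is one model construction, and
  the induction is carried out once.
\end{enumerate}

A few points in the statement of the result need care, whichever proof is used.
Models must obey the coincidence and substitution laws, and uniqueness must refer
to existing objects; the proof in~\cite{iz21} relies on both. A quasi-free
tableau must have a parameter to start with. With these conventions we obtain the
theorem for sentences and the original rules. We also obtain it for formulas with
parameters, for which two side conditions have to be widened.

Sections~\ref{sec:prelim} and~\ref{sec:calculi} fix the logics and the calculi
and show why the conventions are needed. Section~\ref{sec:adequacy} contains the
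whole proof, which uses no result from the literature. Section~\ref{sec:related}
compares it with earlier work, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Syntax}

There are countably infinite sets of \emph{variables} $x,y,\ldots$, of
\emph{parameters} $a,b,\ldots$, and of predicate symbols of each arity. Terms and
formulas are given by
\begin{gather*}
t::=x\mid a\mid\imath x\varphi,\\
\varphi::=P(t_1,\ldots,t_n)\mid t_1=t_2\mid\E t\mid\neg\varphi\mid
\varphi\land\varphi\mid\forall x\varphi,
\end{gather*}
where the existence predicate $\E$ is left out for \NQFLm. The other connectives,
$\exists$, and $\neq$ are abbreviations. We call $\varphi$ the \emph{body} of
$\forall x\varphi$ and of $\imath x\varphi$. A term or formula is \emph{closed}
if no variable is free in it; it may contain parameters. A \emph{sentence} is a
closed formula without parameters. The notation $e[x/t]$ for substitution
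presupposes that $t$ is free for $x$ in $e$. The \emph{length} of an expression
is the number of its symbols, so $\varphi[x/b]$ is as long as $\varphi$.

\subsection{Semantics}\label{sec:semantics}

A \emph{model} $\M=\langle\D,\DE,\I\rangle$ has a non-empty domain $\D$ and a set
$\DE\subseteq\D$ of \emph{existing} objects. A \emph{valuation} $v$ maps
variables and parameters into $\D$, and $v^x_o$ is $v$ with the value at $x$
changed to $o$. The interpretation $\I$ supplies a relation $\I(P)\subseteq\D^n$
for each $n$-ary $P$ and a value $\I_v(t)\in\D$ for each term $t$ and valuation
$v$. It agrees with $v$ on variables and parameters. We write $v\models\varphi$
for satisfaction in $\M$ and call
\[
\ext{\varphi}{x}{v}=\{o\in\DE\mid v^x_o\models\varphi\}
\]
the \emph{extension} of $\varphi$. The connectives are classical, and
\[
\begin{array}{r@{\qquad\text{iff}\qquad}l}
v\models P(t_1,\ldots,t_n)&\langle\I_v(t_1),\ldots,\I_v(t_n)\rangle\in\I(P),\\[2pt]
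v\models t_1=t_2&\I_v(t_1)=\I_v(t_2),\\[2pt]
v\models\E t&\I_v(t)\in\DE,\\[2pt]
v\models\forall x\varphi&\ext{\varphi}{x}{v}=\DE,\\[2pt]
\I_v(\imath x\varphi)=o&\ext{\varphi}{x}{v}=\{o\},\quad\text{for each }o\in\DE.
\end{array}
\]
In the negative logics the right-hand sides of the first two clauses also require
all $\I_v(t_i)$ to lie in $\DE$ (\emph{strictness}). A description is
\emph{proper} under $v$ if the extension of its body is a singleton, and
\emph{improper} otherwise.

The clauses leave open which value outside $\DE$ an improper description takes.
In a model these values must respect the laws of coincidence and substitution:
\begin{description}
\item[(C)] whether $v\models\varphi$ depends only on the values of $v$ at the
  parameters and free variables of $\varphi$;
\item[(S)] $v\models\varphi[x/t]$ iff $v^x_{\I_v(t)}\models\varphi$.
\end{description}

An \emph{assignment} is a valuation which, if the logic is quasi-free, takes its
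values in $\DE$. A set of formulas is \emph{satisfiable} if all its members are
true in some model under some assignment, and $\varphi$ is \emph{valid} if
$\{\neg\varphi\}$ is not satisfiable. For \PFL{} and \NFL{} one may add the
\emph{non-empty domain assumption} $\DE\neq\emptyset$. Everything below covers
both choices.

\begin{remark}
In~\cite{iz21}, (C) and (S) are quoted as known lemmas. For the positive logics
they have to be read as conditions on models. Otherwise $a=b$ could be true while
improper descriptions $\imath xR(x,a)$ and $\imath xR(x,b)$ had different values,
and replacement of identicals would be unsound. We shall prove both laws for the
models we build. Also, the uniqueness in the clause for $\imath$ refers to $\DE$,
as it does in the completeness proof of~\cite{iz21}. If it referred to $\D$, then
(\ref{eq:L}) would fail in \PFL{} for a predicate true of exactly one existing
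and one non-existing object.
\end{remark}

\section{Tableau Calculi}\label{sec:calculi}

Throughout, $\Log$ is any of the five logics. Figure~\ref{fig:rules} shows the
rules, under their names from~\cite{iz21}, and Figure~\ref{fig:calculi} lists
those of the calculus $\TC_\Log$. Tableaux consist of closed formulas, and a
branch is treated as the set of its formulas. A closed term is \emph{present} on
a branch if it occurs, at any depth, in one of these formulas. In the rules,
$s,t,t_i$ are present terms, $d$ is a present description, $b,b_1,b_2$ are present
parameters (not necessarily distinct), and $a$ is a \emph{fresh} parameter, that
is, one not yet present.

\begin{figure}[t]
\centering
$(\neg\neg E)\ \dfrac{\neg\neg\varphi}{\varphi}$\qquad
$(\land E)\ \dfrac{\varphi\land\psi}{\varphi,\psi}$\qquad
$(\neg{\land}E)\ \dfrac{\neg(\varphi\land\psi)}{\neg\varphi\mid\neg\psi}$\\[2ex]
$(\bot_1)\ \dfrac{\varphi,\neg\varphi}{\bot}$\quad
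$(\bot_2)\ \dfrac{t\neq t}{\bot}$\quad
$(\bot_3)\ \dfrac{b\neq b}{\bot}$\quad
$({=}E)\ \dfrac{s=t\ (\text{or }t=s),\ \varphi[x/s]}{\varphi[x/t]}$\\[2ex]
$(\forall E_k)\ \dfrac{\forall x\varphi,\ \underline{\E b}}{\varphi[x/b]}$\qquad
$(\neg\forall E_k)\ \dfrac{\neg\forall x\varphi}
  {\neg\varphi[x/a],\ \underline{\E a}}$\qquad
$(cut_k)\ \dfrac{\underline{\E b}}{b=d\mid b\neq d}$\\[2ex]
$(\imath E_k)\ \dfrac{b_1=\imath x\varphi,\ \underline{\E b_1},\ \underline{\E b_2}}
  {\varphi[x/b_1],\neg\varphi[x/b_2]\mid\varphi[x/b_1],b_1=b_2}$\\[2ex]
$(\neg\imath E_k)\ \dfrac{b\neq\imath x\varphi,\ \underline{\E b}}
  {\neg\varphi[x/b]\mid a\neq b,\varphi[x/a],\ \underline{\E a}}$\\[2ex]
$(\E E_1)\ \dfrac{\E d}{a=d}$\quad
$(\E E_2)\ \dfrac{\E t}{t=t}$\quad
$(\E I_1)\ \dfrac{P(t_1,\ldots,t_n)}{\E t_i}$\quad
$(\E I_2)\ \dfrac{t_1=t_2}{\E t_i}$\\[2ex]
$(\E I_3)\ \dfrac{}{\E b}$\qquad
$(\E I_4)\ \dfrac{}{\E a}$\ \ if no formula $\E b$ is on the branch\\[2ex]
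$({=}I_1)\ \dfrac{P(t_1,\ldots,t_n)}{a=t_i}$\qquad
$({=}I_2)\ \dfrac{t_1=t_2}{a=t_i}$\qquad in both, $t_i$ is a description
\caption{The rules. Underlined formulas are omitted for $k=1$ and kept for $k=2$.}
\label{fig:rules}
\end{figure}

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.25}\setlength{\tabcolsep}{6pt}
\begin{tabular}{|l|c|l|}
\hline
$\Log$&$k$&further rules\\
\hline
\PFL&2&$(\bot_2)$, $(cut_2)$, $(\E E_1)$\\
\NFL&2&$(\E E_2)$, $(cut_2)$, $(\E E_1)$, $(\E I_1)$, $(\E I_2)$\\
\PQFL&1&$(\bot_2)$, $(cut_2)$, $(\E E_1)$, $(\E I_3)$\\
\NQFL&1&$(\bot_3)$, $(cut_2)$, $(\E E_1)$, $(\E I_1)$, $(\E I_2)$, $(\E I_3)$\\
\NQFLm&1&$(\bot_3)$, $(cut_1)$, $({=}I_1)$, $({=}I_2)$\\
\hline
\end{tabular}
\caption{The calculi. Each has $(\neg\neg E)$, $(\land E)$, $(\neg{\land}E)$,
$(\bot_1)$, $({=}E)$, and the four rules for $\forall$ and $\imath$ with the
given $k$. Under the non-empty domain assumption, $(\E I_4)$ is added for \PFL{}
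and \NFL.}
\label{fig:calculi}
\end{figure}

\paragraph{Initial parameter.}
If the root of a quasi-free tableau has no parameter, we fix one and count it as
present on every branch. Some such convention is necessary, as in classical
tableaux: without it no rule applies to $\forall x\,x\neq x$, so the valid
negation of this sentence has no proof.

\paragraph{Side conditions.}
Two side conditions are narrower in~\cite{iz21}. There $(\E I_1)$ and $(\E I_2)$
require in \NFL{} that $t_i$ be a description, and $(\E I_4)$ requires a branch
without parameters. These \emph{narrow} conditions suffice for sentences, with
which~\cite{iz21} is concerned (Corollary~\ref{cor:narrow}). They do not suffice
for formulas with parameters. The first leaves $P(a)\to\E a$ unprovable in \NFL,
and the second leaves $P(a)\to\exists x\,x=x$ unprovable in \PFL{} with non-empty
domains.

\medskip
An \emph{instance} of a rule fixes all its metavariables except the fresh
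parameter. It is \emph{available} on a branch if its premises are on the branch,
its terms are present, and its side condition holds. Applying it extends the
branch by each of its sets of conclusions separately. A branch is \emph{closed}
if it contains $\bot$, and \emph{open} otherwise. It is \emph{fully expanded} if
it is closed or contains, for each available instance, one of the sets of
conclusions, with some parameter for $a$. A tableau, possibly infinite, is closed
or fully expanded if all its branches are.

Every root has a fully expanded tableau. To obtain it, list the countably many
instances so that each recurs infinitely often, and at stage $n$ apply the $n$th
on every open branch where it is available and has not been applied. A closed
formula $\varphi$ is \emph{tableau-valid} if every fully expanded tableau with
root $\neg\varphi$ is closed. \emph{Soundness} means that tableau-validity
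implies validity, and \emph{completeness} is the converse.

\section{Soundness and Completeness}\label{sec:adequacy}

We begin with a way of building models. Let $d$ be a description. Call an
occurrence of a term $t$ in its body \emph{free} if no free variable occurrence
of $t$ is bound in $d$. The maximal free occurrences $t_1,\ldots,t_n$, from left
to right, are the \emph{arguments} of $d$. Replacing them by blanks leaves the
\emph{matrix} $f$ of $d$, and we write $d=f\langle t_1,\ldots,t_n\rangle$. For
example, $\imath xR(x,a,\imath yQ(y))$ has the arguments $a$ and $\imath yQ(y)$.
The arguments of a closed description are closed, and filling a matrix with
closed terms gives a closed description. Moreover,
\begin{equation}\label{eq:matrix}
d[x/t]\text{ has the matrix }f\text{ and the arguments }t_1[x/t],\ldots,t_n[x/t].
\end{equation}
Indeed, each free occurrence of $x$ in $d$ lies in an argument, and the arguments
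stay free because no variable of $t$ is captured. Any term occurrence in the body
which is not within an argument contains a variable bound from outside it, and
still does so after the substitution.

\begin{lemma}[Evaluation Lemma]\label{lem:eval}
Let $\D$, $\DE$, and the relations $\I(P)$ be given, together with a function
$\delta_f\colon\D^n\to\D\setminus\DE$ for each matrix $f$ with $n$ blanks. These
data extend to a model in which, whenever $d=f\langle t_1,\ldots,t_n\rangle$ is
improper under $v$,
\begin{equation}\label{eq:default}
\I_v(d)=\delta_f(\I_v(t_1),\ldots,\I_v(t_n)).
\end{equation}
\end{lemma}

\begin{proof}
The body and the arguments of a description are shorter than it is. Hence the
clauses of Section~\ref{sec:semantics} and (\ref{eq:default}) define values and
satisfaction by recursion on length. We prove (C) and then (S) by induction on
length, each together with its analogue for values of terms. Only the cases of an
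expression $e$ of the form $\forall y\varphi$ or $\imath y\varphi$ are not
immediate. The value, or truth value, of $e$ is determined by
$\ext{\varphi}{y}{v}$ and, for a description, by its matrix and the values of its
arguments. So (C) follows from the inductive hypothesis.

For (S) let $w=v^x_{\I_v(t)}$. If $x$ is not free in $e$, use (C). Otherwise $y$
is distinct from $x$ and not free in $t$. By (C), $t$ has the same value under
each $v^y_o$ as under $v$, so the inductive hypothesis gives
$\ext{\varphi[x/t]}{y}{v}=\ext{\varphi}{y}{w}$. If $e$ is a description, then by
(\ref{eq:matrix}) and the inductive hypothesis $e[x/t]$ has the same matrix as
$e$, and its arguments have under $v$ the values which those of $e$ have under
$w$.\qed
\end{proof}

\subsection{Soundness}

\begin{lemma}\label{lem:rules}
If a rule of $\TC_\Log$ is applied to a finite satisfiable branch, one of the
resulting branches is satisfiable. (No branch containing $\bot$ counts as
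satisfiable.)
\end{lemma}

\begin{proof}
Let the branch be true under an assignment $v$. We are free to give the fresh
parameter $a$ any value in $\DE$. By (C), this preserves the truth of the branch
and the extensions of the bodies occurring in it, and hence the values of its
proper descriptions.

The propositional rules, $(\bot_1)$, and the cuts are classical, and $({=}E)$
follows from (S). The formula $t=t$ is true if $\Log$ is positive or
$\I_v(t)\in\DE$, which covers $(\bot_2)$, $(\bot_3)$, and $(\E E_2)$. Strictness
gives $(\E I_1)$ and $(\E I_2)$, and the definition of assignments gives
$(\E I_3)$. For $(\E I_4)$ let $a$ denote any existing object. In $(\E E_1)$,
$({=}I_1)$, and $({=}I_2)$ the premise makes the description proper, and we let
$a$ denote its value.

In the rules for $\forall$ and $\imath$ the parameters $b,b_1,b_2$ denote existing
objects, by the definition of assignments if $k=1$ and by the premises if $k=2$.
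Put $X=\ext{\varphi}{x}{v}$. By (S), if a parameter $c$ denotes an existing
object, then $\varphi[x/c]$ is true iff this object is in $X$.
\begin{itemize}
\item In $(\forall E_k)$ we have $X=\DE$, so $v(b)\in X$.
\item In $(\neg\forall E_k)$ we have $X\neq\DE$; let $a$ denote a member of
  $\DE\setminus X$.
\item In $(\imath E_k)$ we have $X=\{v(b_1)\}$, so $v(b_1)\in X$, and either
  $v(b_2)\notin X$ or $v(b_1)=v(b_2)$.
\item In $(\neg\imath E_k)$ we have $X\neq\{v(b)\}$, so either $v(b)\notin X$, or
  $X$ has another member, which we let $a$ denote.\qed
\end{itemize}
\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
Each of the five calculi $\TC_\Log$ is sound for closed formulas with respect to
the models of Section~\ref{sec:semantics}.
\end{theorem}

\begin{proof}
Let $\neg\varphi$ be satisfiable. In any tableau with this root,
Lemma~\ref{lem:rules} lets us follow a branch which is satisfiable after every
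rule application, and so is open. Since a fully expanded tableau exists,
$\varphi$ is not tableau-valid.\qed
\end{proof}

\subsection{Completeness}

Fix an open, fully expanded branch $\B$ of a $\TC_\Log$-tableau. A \emph{context}
$C$ is a closed formula with one hole in the place of a term. For arbitrary
closed terms $s$ and $t$ put
\[
s\approx t\qquad\text{iff}\qquad
\text{for every context }C,\quad C[s]\in\B\ \Leftrightarrow\ C[t]\in\B.
\]
By its form this is an equivalence relation, and we write $[t]$ for the class of
$t$. The hole may lie inside a description. So, replacing one term at a time, we
see that $s_1\approx t_1,\ldots,s_n\approx t_n$ imply
\begin{equation}\label{eq:cong}
\begin{gathered}
P(s_1,\ldots,s_n)\in\B\ \Leftrightarrow\ P(t_1,\ldots,t_n)\in\B,\\
f\langle s_1,\ldots,s_n\rangle\approx f\langle t_1,\ldots,t_n\rangle.
\end{gathered}
\end{equation}

Call a parameter $b$ \emph{live} if $\E b\in\B$ or, for \NQFLm, if $b$ is present
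on $\B$. In the quasi-free calculi every present parameter is live, by
$(\E I_3)$ or by definition, and there is at least one. Therefore, in all five
calculi, \emph{the cut and the rules for $\forall$ and $\imath$ accept any live
parameters as $b,b_1,b_2$, and the witnesses $a$ they supply are live}. (If
$(\neg\forall E_1)$ removes a vacuous quantifier, any live parameter serves as the
witness.) We may thus drop the index $k$. With a new object $*$, put
\[
\D=\{[t]\mid t\text{ is a closed term}\}\cup\{*\},\qquad
\DE=\{[b]\mid b\text{ is live}\}.
\]

\begin{proposition}\label{prop:lit}
For all closed terms $s$ and $t$:
\begin{enumerate}
\item[\rm(a)] if $s=t\in\B$, then $[s]=[t]$;
\item[\rm(b)] if $s\neq t\in\B$ and $[s]=[t]$, then $\Log$ is negative and
  $[t]\notin\DE$;
\item[\rm(c)] if $\E$ is in the language, then $\E t\in\B$ iff $[t]\in\DE$;
\item[\rm(d)] if $\Log$ is negative and $P(t_1,\ldots,t_n)$ or $t_1=t_2$ is in
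  $\B$, then each $[t_i]\in\DE$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) is the rule $({=}E)$, used in both directions.

(b) Replacing $s$ by $t$ gives $t\neq t\in\B$, which $(\bot_2)$ excludes in the
positive logics. If $t\approx b$ with $b$ live, two more replacements give
$b\neq b\in\B$. This is excluded by $(\bot_3)$ or, in \NFL, by $(\E E_2)$ and
$(\bot_1)$.

(c) If $t\approx b$ and $\E b\in\B$, then $\E t\in\B$. Conversely, let
$\E t\in\B$. Then $t\approx b$ for some parameter $b$, namely $t$ itself or the
one supplied by $(\E E_1)$ and (a). Hence $\E b\in\B$ and $[t]=[b]\in\DE$.

(d) In \NFL{} and \NQFL{} use $(\E I_1)$, $(\E I_2)$, and (c). In \NQFLm{} the
term $t_i$ is a live parameter, or is equated with one by $({=}I_1)$ or
$({=}I_2)$, and (a) applies.\qed
\end{proof}

Now let
\[
\I(P)=\{\langle[t_1],\ldots,[t_n]\rangle\mid P(t_1,\ldots,t_n)\in\B\}.
\]
Let $\delta_f([t_1],\ldots,[t_n])$ be the class $[f\langle t_1,\ldots,t_n\rangle]$
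if this class is not in $\DE$, and let $\delta_f$ take the value $*$ in all other
cases. This is well defined by (\ref{eq:cong}), so Lemma~\ref{lem:eval} yields a
model $\M$. Under the non-empty domain assumption, $(\E I_4)$ ensures that
$\DE\neq\emptyset$. Choose an assignment $v$ with $v(b)=[b]$ for all parameters
$b$ present on $\B$. This is possible in the quasi-free logics too, since there
these parameters are live and $\DE\neq\emptyset$.

\begin{lemma}[Satisfaction Lemma]\label{lem:sat}
For every term $t$ present on $\B$ and every closed formula $\psi$:
\[
\I_v(t)=[t],\qquad
\psi\in\B\ \Rightarrow\ v\models\psi,\qquad
\neg\psi\in\B\ \Rightarrow\ v\not\models\psi.
\]
\end{lemma}

\begin{proof}
We use one induction on the length of $t$ or $\psi$. The letters (a)--(d) refer
to Proposition~\ref{prop:lit}. For parameters the claim holds by the choice of
$v$.

\smallskip\noindent\emph{Atomic formulas.}
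If $\psi$ or $\neg\psi$ is in $\B$, the arguments of $\psi$ denote their classes
by the inductive hypothesis. For $\psi=\E t$ use (c) and $(\bot_1)$. An equation
in $\B$ is true by (a) and (d), and an equation whose negation is in $\B$ is false
by (b). A formula $P(t_1,\ldots,t_n)$ in $\B$ is true by the definition of
$\I(P)$ and (d). If its negation is in $\B$, then by $(\bot_1)$ it is not in $\B$
itself, so it is false by (\ref{eq:cong}).

\smallskip\noindent\emph{Connectives.}
Let $\psi=\neg\chi$. If $\psi\in\B$, then $\chi$ is false by the inductive
hypothesis. If $\neg\psi\in\B$, then $\chi\in\B$ by $(\neg\neg E)$, so $\chi$ is
true. For a conjunction, $(\land E)$ makes both conjuncts true, and
$(\neg{\land}E)$ makes one of them false.

\smallskip
In the two remaining cases the expression is $\forall x\varphi$ or
$\imath x\varphi$. Put $X=\ext{\varphi}{x}{v}$. For each live $b$ the formula
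$\varphi[x/b]$ is shorter than the expression, so the inductive hypothesis and
(S) give
\begin{equation}\label{eq:body}
\varphi[x/b]\in\B\ \Rightarrow\ [b]\in X,\qquad
\neg\varphi[x/b]\in\B\ \Rightarrow\ [b]\notin X.
\end{equation}

\noindent\emph{Quantifier.}
If $\forall x\varphi\in\B$, then $X=\DE$ by $(\forall E)$ and (\ref{eq:body}). If
$\neg\forall x\varphi\in\B$, then $X\neq\DE$ by $(\neg\forall E)$ and
(\ref{eq:body}).

\smallskip\noindent\emph{Description.}
Let $d=\imath x\varphi$ be present on $\B$, and let $b$ be live. The cut leaves two
possibilities.
\begin{itemize}
\item $b=d\in\B$. Then $[b]=[d]$ by (a). Apply $(\imath E)$ with $b_1=b$ and each
  live $b_2$. By (\ref{eq:body}) and (a), we get $[b]\in X$, and either
  $[b_2]\notin X$ or $[b_2]=[b]$. So $X=\{[b]\}$.
\item $b\neq d\in\B$. Then $[b]\neq[d]$ by (b). Apply $(\neg\imath E)$. By
  (\ref{eq:body}) and (b), either $[b]\notin X$, or $X$ has a member
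  $[a]\neq[b]$. So $X\neq\{[b]\}$.
\end{itemize}
Hence, for every $o\in\DE$, we have $X=\{o\}$ iff $o=[d]$. If $[d]\in\DE$, the
clause for $\imath$ gives $\I_v(d)=[d]$. If $[d]\notin\DE$, then $d$ is improper.
Write $d=f\langle t_1,\ldots,t_n\rangle$. The $t_i$ are shorter than $d$ and
present on $\B$, so by (\ref{eq:default}) and the inductive hypothesis
$\I_v(d)=\delta_f([t_1],\ldots,[t_n])=[d]$.\qed
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
Each of the five calculi $\TC_\Log$, with the side conditions of
Figure~\ref{fig:rules} and with an initial parameter in the quasi-free cases, is
complete for closed formulas with respect to the models of
Section~\ref{sec:semantics}.
\end{theorem}

\begin{proof}
If $\varphi$ is not tableau-valid, then $\neg\varphi$ lies on an open, fully
expanded branch. Lemma~\ref{lem:sat} gives a model and an assignment which
falsify $\varphi$.\qed
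\end{proof}

\begin{corollary}\label{cor:narrow}
For sentences, Theorems~\ref{thm:sound} and~\ref{thm:complete} also hold with the
narrow side conditions of~{\rm\cite{iz21}}.
\end{corollary}

\begin{proof}
Only \PFL{} and \NFL{} are affected. A narrow tableau is a tableau in our sense,
so the proof of soundness applies unchanged. Let $\B$ be an open branch, fully
expanded under the narrow conditions, whose root has no parameter. Each parameter
$a$ on $\B$ was introduced together with $\E a$, or by $(\E E_1)$, in which case
$({=}E)$ gives $\E a$. Thus $\E a\in\B$ for all present $a$, and $\B$ is fully
expanded under the conditions of Figure~\ref{fig:rules} as well. So
Lemma~\ref{lem:sat} applies to it.\qed
\end{proof}

\section{Related Work}\label{sec:related}

The calculi and their adequacy theorem are due to Indrzejczak and
Zawidzki~\cite{iz21}, whose proof is the only earlier one we know for these
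systems. Our soundness argument is the usual inspection of the rules, as is
theirs. The completeness arguments differ as follows.
\begin{enumerate}
\item They put $s\sim t$ if $s=t$ is on the branch or $s$ is $t$. This calls for a
  derivation of symmetry and for two propositions, on equivalence and on
  replacement. For $\approx$ all of this holds by definition. The two relations
  are not the same. In \PFL, expanding $a=b$ and $P(\imath xR(x,a))$ yields
  $P(\imath xR(x,b))$ but no equation between the two descriptions. They must have
  one value by (S), and $\approx$ identifies them while $\sim$ does not.
\item Their measure of complexity ignores everything in the scope of $\imath$.
  The clause for descriptions is therefore verified after the induction, through
  an auxiliary claim and a further equivalence. Here that stage is replaced by one
  case of the induction.
\item They define the existing objects in three ways, and repeat the atomic and
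  quantifier cases for different logics. Here the definition of live parameters
  and Proposition~\ref{prop:lit} account for all the differences between the
  rules.
\end{enumerate}
The one ingredient we add is Lemma~\ref{lem:eval}. It replaces the appeal to the
textbook coincidence and substitution lemmas, and it gives values to the
descriptions which do not occur on the branch.

The tools themselves are not new. The Leibniz congruence is studied by Blok and
Pigozzi~\cite{bp}. Matrices are the analogue for $\imath$ of the
$\varepsilon$-types of Hilbert and Bernays~\cite{hb}. Zach~\cite[Sect.~3]{zach}
presents a semantics in which the value of an $\varepsilon$-term depends on its
type and on the values of its arguments. He also uses a simultaneous induction on
terms and formulas, for a maximal consistent set factored by its equations. What
makes induction on length work for an open branch is that the rules instantiate
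variables with parameters only, a restriction due to
Indrzejczak~\cite{ind20,ind21}.

Other work concerns different systems. Orlandelli~\cite{orl} builds models from
saturated branches of labelled sequent calculi for modal logics with
descriptions. In later tableau calculi~\cite{iz23a,iz23b}, Indrzejczak and
Zawidzki allow descriptions only as arguments of $\lambda$-abstracts and treat
them in the Russellian way. This simplifies completeness because descriptions
need no values, but it changes the language and the semantics.
K\"urbis~\cite{kur} gives slightly different tableau rules for the minimal theory
in positive free logic, and shows syntactically that they are equivalent to
adding (\ref{eq:L}).

\section{Conclusions}\label{sec:concl}

Under the conventions of Sections~\ref{sec:prelim} and~\ref{sec:calculi}, the
completeness of all five calculi follows from one quotient construction and one
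induction along the branch. Interchangeability on the branch supplies the
congruence, and the restricted cut with the two rules for $\imath$ ensures that a
description on the branch is proper exactly when its class is an existing object.
It would be interesting to see whether the same construction serves for stronger
free description theories, which constrain the values of improper descriptions.

\begin{thebibliography}{99}

\bibitem{bp}
Blok, W.J., Pigozzi, D.: Algebraizable Logics. Memoirs of the American
Mathematical Society \textbf{77}(396) (1989)

\bibitem{hb}
Hilbert, D., Bernays, P.: Grundlagen der Mathematik, vol.~II. Springer, Berlin
(1939)

\bibitem{hin}
Hintikka, J.: Form and content in quantification theory. Acta Philosophica
Fennica \textbf{8} (1955)

\bibitem{ind20}
Indrzejczak, A.: Free definite description theory -- sequent calculi and cut
elimination. Logic and Logical Philosophy \textbf{29} (2020).
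doi:10.12775/LLP.2020.020

\bibitem{ind21}
Indrzejczak, A.: Free logics are cut-free. Studia Logica \textbf{109}(4),
859--886 (2021)

\bibitem{iz21}
Indrzejczak, A., Zawidzki, M.: Tableaux for free logics with descriptions. In:
Das, A., Negri, S. (eds.) TABLEAUX 2021. LNCS, vol.~12842, pp.~56--73. Springer,
Cham (2021). arXiv:2107.07228

\bibitem{iz23a}
Indrzejczak, A., Zawidzki, M.: When iota meets lambda. Synthese \textbf{201}
(2023)

\bibitem{iz23b}
Indrzejczak, A., Zawidzki, M.: Definite descriptions and hybrid tense logic.
Synthese \textbf{202}, article 98 (2023). arXiv:2412.01484

\bibitem{kur}
K\"urbis, N.: Tableaux rules for theories of definite descriptions in positive
free logic with some philosophical remarks. arXiv:2610.40830 (2026)

\bibitem{orl}
Orlandelli, E.: Labelled calculi for quantified modal logics with definite
descriptions. Journal of Logic and Computation \textbf{31} (2021).
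arXiv:2002.04855

\bibitem{smu}
Smullyan, R.M.: First-Order Logic. Springer, Berlin (1968)

\bibitem{zach}
Zach, R.: Semantics and proof theory of the epsilon calculus. In: ICLA 2017.
LNCS, vol.~10119. Springer (2017). arXiv:1610.06289

\end{thebibliography}
\end{document}
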